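# The Exact Price of Delay and Data Diversity in Hierarchical Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A device in a federated network has fresh information about nearby data and stale information about the rest. We determine how well the two can be combined when data keep arriving and the device's model is in use during training. We compute the device's minimax regret exactly, for every network, delay pattern and horizon, and for every gradient diversity condition given by a compact convex set of Gram matrices. The lower bound holds for all randomized protocols with unlimited bandwidth, in sufficiently large dimension. A linear local-global combiner matches it. For example, with gradient bound $G$, moderate inter-subnet diversity $\delta$, cloud delay $\Delta$ and negligible edge delay, the minimax regret against models of norm at most $B$ is asymptotically $B(\sqrt{G^2-\delta^2}+\delta\sqrt\Delta)\sqrt T$. It is attained with weight $1-\delta/\sqrt{\Delta(G^2-\delta^2)}$ on the fresh local model. The same network constant gives the sharp logarithmic regret for regularized losses. For smooth losses, one gradient per device per slot suffices.

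## I. Introduction

Federated learning (FL) trains a shared model on data that stay at edge devices. In a hierarchical deployment, a device reaches its edge server quickly and the cloud slowly. Lin, Hosseinalipour, Michelusi and Brinton [1] proposed delay-aware federated learning (DFL) for this situation. In DFL, a device mixes the stale global model with its current local model. They proved an $O(1/k)$ rate under bounded gradient diversity. In their experiments, the tuned weight on the local model rises with the delay and falls with the diversity.

This leaves three questions. (i) *Fundamental limit:* what must delay and diversity cost, whatever the protocol? (ii) *Form of the combiner:* can a nonlinear rule, or the exchange of raw data, beat a linear combination? (iii) *Combiner weight:* what is its best value?

If only the final model matters, little is at stake. When a round trip is shorter than a training interval, simply waiting for it less than doubles the training time. Freshness matters when data keep arriving and the local model is serving predictions. We therefore measure the cumulative excess global loss, or regret, of the models that a device deploys. For this criterion we answer all three questions.

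**Summary of Contributions:**

- We give the exact minimax regret for any network, delays and diversity model, and show that a linear combiner matches it (Theorem 1).
- We obtain the sharp constant for regularized losses (Theorem 2). We also give an implementation with one gradient per device per slot (Theorem 3).
- We evaluate the formula for the hierarchy of [1], where it yields the optimal weight, and for general graphs (Corollaries 1 and 2). We also treat heterogeneity that changes slowly (Corollary 3).
- We prove that DFL can lose a factor polynomial in the aggregation period, for every preset choice of step sizes and weights (Proposition 3).

Section II reviews earlier work, and Section III gives the model and the algorithm. Section IV contains the main results. Section V derives explicit parameters, and Section VI makes the comparison with DFL. Complete proofs are in the appendices.

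## II. Related Work

**Heterogeneous Data and Hierarchy.** For fixed datasets, minimax rates under intermittent communication are studied in [2], [3]. Multi-timescale methods appear in [4], [5]. These works bound the error of a final model, up to constants or logarithms. Online FL is studied in [6], [7]. We measure each device on the *global* loss, as in decentralized online optimization [8], [9]. There, the bounds of [8] match up to logarithms, in terms of a spectral gap and on worst-case graphs. Our result is exact on each network when bandwidth is unrestricted, and it accounts for diversity.

**Training under Delay.** Stale and fresh models are mixed in [1], [10], and delay-corrected merging is analyzed in [11], [12]. For a single stream with delay $\Delta$, the minimax regret is of order $BG\sqrt{(\Delta+1)T}$ [13]. Variable delays and curvature are treated in [14]–[16]. Our subject is several related streams that arrive at different times.

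The closest guarantees use optimistic hints [17], [18]. With subnet gradients as hints for the missing global gradients, the bound of [17] is of order $B\sqrt{(G^2+G\delta\Delta)T}$. The two-step-size method of [18] gains when the current gradient can be predicted before acting, which we do not assume. We show that the true order is $B\sqrt{(G^2+\delta^2\Delta)T}$, and we find the constant.

**Origins of the Techniques.** Our lower bound builds on the orthogonal adversary of Abernethy et al. [19], who solved the undelayed game exactly. The algorithm joins two known ideas. One is a pool of learners that wait for feedback [13], [14]. The other is the weighting of successive refinements by inverse survival probabilities [20]. The exchange between linear estimators and a least favorable covariance is classical in robust estimation [21].

## III. System Model and Machine Learning Methodology

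### A. Edge Network System Model

The devices $\mathcal I=\{1,\dots,I\}$ have weights $\rho_j>0$ that sum to one. Time runs over slots $t=1,\dots,T$. Fix a device $i$. The data that device $j$ receives in slot $s$ can first influence device $i$ in slot $s+1+\Delta_j^{(s)}$, where $\Delta_j^{(s)}\in\{0,1,\dots,\infty\}$.

The delays are arbitrary but known in advance. They can describe a tree, a graph, periodic aggregation or outages. For $s\le t$, the devices whose slot-$s$ data are still unheard in slot $t$ form the set

$$\mathcal U_{s,t}=\{j:\ s+\Delta_j^{(s)}\ge t\}.\tag{1}$$

Put $D=\min\{T,\,1+\max_{j,s}\Delta_j^{(s)}\}$. The delays are *constant* if $\Delta_j^{(s)}=\Delta_j<T$ for all $s$.

In the *hierarchical network*, the devices are partitioned into subnets. Device $i$ lies in subnet $\mathcal S_c$, of total weight $\varrho_c$. The delay is $0$ from device $i$ itself, $\Delta^{\mathsf E}$ from the rest of $\mathcal S_c$, and $\Delta\ge\Delta^{\mathsf E}$ from all other devices. We assume $\rho_i\le\varrho_c/2$ and $\varrho_c\le1/2$.

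### B. Machine Learning Model

Let $\mathcal W\subseteq\mathbb R^d$ be closed and convex, and let it contain the ball $\{\|u\|\le B\}$. In slot $t$, device $i$ deploys $w_t\in\mathcal W$. Each device $j$ then receives a mini-batch, whose loss $F_j^{(t)}$ is convex and differentiable. The global loss is $F^{(t)}=\sum_j\rho_jF_j^{(t)}$.

**Definition 1 (Gradient Diversity Model).** A diversity model is a compact convex set $\mathcal K$ of positive semidefinite $I\times I$ matrices with
$$G^2:=\max_{\Sigma\in\mathcal K}\rho^\top\Sigma\rho>0.$$
A stream of losses is *admissible* if the Gram matrix of $(\nabla F_j^{(t)}(w))_{j\in\mathcal I}$ lies in $\mathcal K$ for all $t$ and all $w\in\mathcal W$.

The usual diversity conditions are linear in the Gram matrix. Together with a gradient bound, they therefore define such a set. Write $g_j$, $\bar g_c$ and $g$ for local gradients, their weighted subnet averages and their global average. The *hierarchical diversity model* is

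$$\|g\|\le G,\qquad \|\bar g_{c'}-g\|\le\delta,\qquad \|g_j-\bar g_{c'}\|\le\delta_{c'}\quad\text{for all }c'\text{ and }j\in\mathcal S_{c'}.\tag{2}$$

The last two conditions are Definitions 1 and 2 of [1] without their terms proportional to $\|w-w^*\|$. On a bounded domain, those terms can be absorbed into the constants for the purpose of upper bounds.

**Definition 2 (Minimax Regret).** A protocol is any rule, possibly randomized, that chooses $w_t$ from the entire functions $F_j^{(s)}$ with $s<t$ and $j\notin\mathcal U_{s,t}$. Its regret is

$$R_T=\sum_{t=1}^TF^{(t)}(w_t)-\min_{\|u\|\le B}\sum_{t=1}^TF^{(t)}(u).\tag{3}$$

The minimax regret $R_T^*$ is the infimum over protocols of the supremum of $\mathbb ER_T$ over admissible streams.

### C. DRC: A Delay-Aware Refining Combiner

*1) Overview and Rationale.* The device has a budget of weight. In each slot it sets aside a weighted copy of its model. It corrects that copy whenever it learns more about the slot's gradient, and it gradually merges the copy back. Weight that is merged early uses a biased gradient. Weight that waits cannot be used for newer data.

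*2) Formalizing DRC.* Let $g_{j,s}=\nabla F_j^{(s)}(w_s)$ and $g_s=\sum_j\rho_jg_{j,s}$. Call the pair $(s,t)$ *open* if $s\le t\le T$ and $\mathcal U_{s,t}\ne\emptyset$.

Each open pair has a weight $m_{s,t}>0$ and a *report* $h_{s,t}$. The report is an estimate of $g_s$ that is available in slot $t$, and $h_{s,s}=0$. For all other pairs with $s\le t\le T+1$, set $m_{s,t}=0$ and $h_{s,t}=g_s$. Slot $T+1$ is used only in the analysis.

Fix capacities $0\le M_0\le M_1\le\dots\le M_T$. The weights are *feasible* if $m_{s,t}$ is nonincreasing in $t$ and
$$L_t:=M_t-\sum_{s\le t}m_{s,t}\ge0\quad\text{for all }t.$$
Put $Q_t=L_t+m_{t,t}$, and let $\Pi_{\mathcal W}$ denote Euclidean projection.

**Algorithm 1 (DRC).** Set $w_0=0$. For $t=1,\dots,T$:

1. **Refine.** For each $s<t$ with $m_{s,t-1}>0$, set
$$v_{s,t}=v_{s,t-1}-\frac{h_{s,t}-h_{s,t-1}}{m_{s,t-1}}.\tag{4}$$
2. **Combine.** Deploy
$$w_t=\Pi_{\mathcal W}\Big[\frac1{Q_t}\Big(L_{t-1}w_{t-1}+\sum_{s<t}(m_{s,t-1}-m_{s,t})\,v_{s,t}\Big)\Big].\tag{5}$$
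3. **Copy.** Set $v_{t,t}=w_t$.

The reports are *linear* if $h_{s,t}=\sum_ja_{s,t}(j)\,g_{j,s}$ for fixed vectors $a_{s,t}\in\mathbb R^I$ that vanish on $\mathcal U_{s,t}$. DRC is then linear apart from the projection.

## IV. Convergence Analysis of DRC

### A. Intermediate Quantities and Results

For open pairs, let $\lambda_{s,t}=1/m_{s,t}-1/m_{s,t-1}\ge0$, with $1/m_{s,s-1}:=0$. The *report error* is

$$J_s=\sum_{t:\,(s,t)\text{ open}}\lambda_{s,t}\|g_s-h_{s,t}\|^2,\qquad J=\sum_sJ_s.\tag{6}$$

**Lemma 1 (Behavior of One Copy).** For every $u$ and $s$,
$$2\langle g_s,w_s-u\rangle=m_{s,s}\|w_s-u\|^2-\sum_{t=s+1}^{T+1}(m_{s,t-1}-m_{s,t})\|v_{s,t}-u\|^2+J_s.\tag{7}$$

**Proposition 1 (Pathwise Bound).** For feasible weights, arbitrary vectors $g_s$, arbitrary reports and every $u\in\mathcal W$,
$$2\sum_t\langle g_t,w_t-u\rangle\le M_T\|u\|^2+J-\sum_t(M_t-M_{t-1})\|w_t\|^2-\sum_tL_{t-1}\|w_t-w_{t-1}\|^2.\tag{8}$$

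Call a family $(x_j)_{j\in\mathcal I}$ *dominated* if its Gram matrix is $\preceq\Sigma$ for some $\Sigma\in\mathcal K$. For model (2), this just says that the $x_j$ satisfy (2).

**Definition 3 (Value of a Network).** Let
$$V=\max\Big\|\sum_{s=1}^T\sum_{j}\rho_jx_{j,s}\Big\|.\tag{9}$$
The maximum is over vectors $x_{j,s}\in\mathbb R^T$ supported on coordinates $s,\dots,s+\Delta_j^{(s)}$, such that $(x_{j,s})_j$ is dominated for each $s$.

For constant delays, let
$$\Lambda=\max\Big\langle\mathbf 1,\sum_j\rho_jx_j\Big\rangle.\tag{10}$$
This maximum is over dominated families in $\mathbb R^{\{0,\dots,D-1\}}$ with $x_j$ supported on coordinates $0,\dots,\Delta_j$.

In words, each gradient may occupy only the coordinates indexed by the slots during which it is unheard. Problem (10) is a convex program whose size does not depend on $T$ or $d$.

**Proposition 2 (Optimal Weights and Reports).** Let $\varepsilon>0$.

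(a) There are weights feasible for $M_t\equiv1$, and linear reports, such that $J\le V^2+\varepsilon$ whenever each family $(g_{j,s})_j$ has its Gram matrix in $\mathcal K$.

(b) For constant delays, there are weights $m_{s,t}=m_{t-s}$ with $m_0\ge\dots\ge m_{D-1}>0$ and $\sum_km_k\le1$, and linear reports, such that $J_s\le\Lambda^2+\varepsilon$ for every $s$ under the same condition.

*Sketch of Proof:* One minimax exchange chooses the weights against the least-squares errors of a worst-case Gram matrix. A second chooses reports that work for all Gram matrices at once. See Appendix B. ∎

### B. General Convergence Behavior of DRC

**Theorem 1 (Exact Minimax Regret).** For all delays, diversity models and horizons, if $d\ge D+I+1$, then
$$\boxed{R_T^*=B\,V.}\tag{11}$$
In every dimension and for every $\varepsilon>0$, DRC with suitable weights and linear reports guarantees $R_T\le BV+\varepsilon$. For constant delays,
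$$\Lambda\sqrt{T-D+1}\le V\le\Lambda\sqrt T.$$

*Sketch of Proof:* Propositions 1 and 2 give the upper bound. For the lower bound, replace coordinate $t$ in (9) by a random direction drawn after $w_t$ is deployed. The support condition makes each global gradient unpredictable, while the sum of these gradients has norm at least $V$. See Appendix A. ∎

Thus randomization, nonlinear processing and the exchange of raw data give no worst-case advantage over a linear combiner. With constant delays, the network behaves asymptotically like one undelayed learner whose gradient bound is $\Lambda$. The same holds for regularized losses.

**Theorem 2 (Strongly Convex Losses).** Let the delays be constant, $\mathcal W=\mathbb R^d$ and $d\ge D+I+1$. Add $\frac\mu2\|w\|^2$ to every loss of an admissible stream, and let $u$ in (3) range over $\mathbb R^d$. Then
$$\frac{\Lambda^2}{2\mu}\big(\ln T-O(\ln\ln T)\big)\le R_T^*\le\frac{\Lambda^2}{2\mu}(1+\ln T),$$
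where the implied constant depends only on $D$.

So far, all gradients are evaluated at device $i$'s model. For smooth losses, a single evaluation can serve all devices.

**Theorem 3 (One Gradient per Device per Slot).** Let $\mathcal W=\mathbb R^d$, and let each $F^{(t)}$ be $\beta$-smooth with $\beta>0$. Let $\bar V$ and $D$ bound the quantities $V$ and $D$ of all devices. Suppose that in slot $t$ each device evaluates its gradient only at the stale global model
$$\bar w_t=-\frac1M\sum_{s\le t-D}\nabla F^{(s)}(\bar w_s),\qquad M=\bar V/B+2\beta D^2.\tag{12}$$
Then DRC, run on these gradients with reports clipped to norm $G$, gives every device
$$R_T\le B\bar V+3\beta B^2D^2.$$

For bounded delays, the additive term does not grow with $T$.

## V. Optimal Control Parameters for DRC

### A. Value of the Combiner Weight

**Corollary 1 (Hierarchical Networks).** Consider the hierarchical network under (2).

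(a) The network constant is
$$\Lambda=\max_{y\ge0}\Big\{y_0+y_1\sqrt{\Delta^{\mathsf E}}+y_2\sqrt{\Delta-\Delta^{\mathsf E}}\ :\ \|y\|\le G,\ \ (y_1-\delta_c)_+^2+y_2^2\le\delta^2\Big\}.\tag{13}$$
It is at most $G+\delta_c\sqrt{\Delta^{\mathsf E}}+\delta\sqrt\Delta$, and at least a third of this sum if $\delta,\delta_c\le G$. Regret $B\Lambda\sqrt T+\varepsilon$ is achievable from the device's own gradient and the subnet and global averages alone.

(b) Suppose $\Delta^{\mathsf E}=0$, as in [1], and let $\Delta\ge1$ and $\delta>0$. Put
$$\hat\delta=\min\big\{\delta,\,G\sqrt{\Delta/(\Delta+1)}\big\},\qquad\gamma=\sqrt{G^2-\hat\delta^2}.$$
Then $\Lambda=\gamma+\hat\delta\sqrt\Delta$, and DRC attains $R_T\le B\Lambda\sqrt T$ with the parameters
$$\alpha=1-\frac{\hat\delta}{\gamma\sqrt\Delta},\qquad \eta=\frac B{\gamma\sqrt T}.\tag{14}$$
For $t>\Delta$, its update is
$$\widetilde w_t=w_t-\eta\,\bar g_{c,t},\qquad w_{t+1}=\Pi_{\mathcal W}\big[\alpha\widetilde w_t+(1-\alpha)\widetilde w_{t-\Delta}-\eta\,(g_{t-\Delta}-\bar g_{c,t-\Delta})\big].\tag{15}$$

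Up to constants, each layer costs its diversity times the square root of its delay. Cloud delay therefore costs only a constant factor up to $\Delta\asymp(G/\delta)^2$. The optimistic bound in Section II gives this only up to $\Delta\asymp G/\delta$.

The weight in (14) increases with delay and decreases with diversity, which is the trend observed in [1]. It vanishes exactly when $\delta^2\ge G^2\Delta/(\Delta+1)$. Beyond that threshold, fresh subnet information does not improve $\Lambda$.

### B. Other Networks and Diversity Models

**Corollary 2 (Arbitrary Graphs).** Let the delays be constant, for instance hop distances in a graph.

(a) If the only condition is $\|g_j\|\le G$ for all $j$, then
$$\Lambda=G\sum_j\rho_j\sqrt{1+\Delta_j}.$$

(b) Suppose the conditions are $\|g\|\le G$ and $\sum_j\rho_j\|g_j-g\|^2\le\delta^2$. With $q_k=\sum_{j:\Delta_j\ge k}\rho_j$,
$$\Lambda=\max\Big\{\sum_{k<D}y_k:\ \sum_ky_k^2\le G^2,\ \ \sum_k\frac{1-q_k}{q_k}\,y_k^2\le\delta^2\Big\}.$$

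When heterogeneity persists over time, only its change during a round trip matters.

**Corollary 3 (Slowly Changing Heterogeneity).** In the setting of Corollary 1(b), let $\delta\le G$, $\mathcal W=\mathbb R^d$ and $d\ge\Delta+2$. Restrict to $\beta$-smooth local losses for which $\nabla F^{(t)}(w)$ minus each subnet's gradient changes by at most $\nu$ per slot, at every $w$. For all sufficiently large $T$, with universal constants,
$$R_T^*=\Theta\big(B\sqrt T\,\big[G+\min\{\delta,\nu\Delta\}\sqrt\Delta\,\big]\big).$$

## VI. Comparison with DFL

DFL [1] runs in intervals of $\tau>\Delta$ slots, with local step size $\eta_k$ in interval $k$. Models are uploaded after $\tau-\Delta$ steps. After $\tau$ steps, each local model is mixed with the average of the uploads, with weight $\alpha_k\in[0,1]$ on the local model.

**Proposition 3 (Lower Bound for DFL).** Assume (2) with $\delta\le G/2$. Let $\mathcal W=\mathbb R^d$ with $d\ge2$, let $\tau\ge3$, and let $T$ be a multiple of $\tau$. For any preset $\eta_k>0$, $\alpha_k$ and local aggregation times, DFL started at $0$ has
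$$R_T\ge\tfrac1{15}B\sqrt{G\delta\tau T}$$
on some admissible stream of linear losses.

Now take the same cloud schedule, with edge aggregation in every slot. All cloud delays are below $2\tau$. For $T>2\tau$, Corollary 1 gives regret at most $B(G+\delta\sqrt{2\tau})\sqrt T$. At $\delta=G/\sqrt\tau$, DFL is worse by a factor $\Omega(\tau^{1/4})$. So the linear form proposed in [1] suffices for optimal regret, but its particular rule does not. Rule (15) mixes in every slot and corrects the stale copy for its local bias.

## VII. Conclusion and Future Work

We determined the exact minimax regret of a federated device under arbitrary known delays and general gradient diversity. A linear combiner achieves it, with an explicit weight in the hierarchy of [1]. The lower bounds concern streaming data and the regret of a given device. They do not apply to the final error on fixed datasets. Exact values for small dimension, for limited bandwidth on general graphs, and for diversity that grows with $\|w-w^*\|$ are not addressed here.

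## Notations and Preliminaries Used in the Proofs

The only external result we use is the following case of the minimax theorem.

**Fact 1 ([22]).** Let $X$ be a compact convex set and $Y$ a convex set, both nonempty and finite-dimensional. Let $f$ be continuous on $X\times Y$, concave in $x$ and convex in $y$. Then $\max_X\inf_Yf=\inf_Y\max_Xf$.

Let $\Sigma^\circ\in\mathcal K$ attain $G^2$, and put $b=\Sigma^\circ\rho/G$. Then $\rho^\top b=G$, and $bb^\top\preceq\Sigma^\circ$ by Cauchy–Schwarz. Taking $x_{j,s}$ in (9) to be $b_j$ times the $s$th basis vector shows that $V\ge G\sqrt T$.

A dominated family has $\|\sum_j\rho_jx_j\|\le G$. Hence $\Lambda^2\le DG^2$.

## Appendix A: Proofs of the Theorems

### Proof of Theorem 1

*Upper bound.* Take $M_t\equiv M=V/B$, and multiply the weights of Proposition 2(a) by $M$. Then $J\le(V^2+\varepsilon)/M$. Convexity and (8) give
$$R_T\le\frac{MB^2}2+\frac{V^2+\varepsilon}{2M}=BV+\frac{B\varepsilon}{2V}.$$

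*Lower bound.* Let $(x_{j,s})$ attain (9), with dominating matrices $\Sigma_s\in\mathcal K$. Put $C=\sum_{s,j}\rho_jx_{j,s}$, so that $\|C\|=V$. Choose orthogonal subspaces $E$ and $E'$ of $\mathbb R^d$, of dimensions $D+1$ and $I$.

Let $\epsilon_t,\epsilon_t'$ be independent uniform signs, and let $\mathcal F_t$ be generated by the signs with index at most $t$. Define $z_t=\epsilon_t\hat z_t$ recursively. Here $\hat z_t\in E$ is an $\mathcal F_{t-1}$-measurable unit vector orthogonal to
$$z_{t-1},\dots,z_{t-D+1}\qquad\text{and}\qquad y_t=\sum_{k<t}C(k)z_k.$$
These are at most $D$ vectors, so $\hat z_t$ exists. Any $D$ consecutive $z_t$ are orthonormal, and $\|y_{T+1}\|=V$.

For each $s$, fix vectors $\xi_{j,s}\in E'$ whose Gram matrix is $\Sigma_s$ minus the Gram matrix of $(x_{j,s})_j$. Define
$$F_j^{(s)}(w)=\langle g_{j,s},w\rangle,\qquad g_{j,s}=\sum_tx_{j,s}(t)\,z_t+\epsilon_s'\xi_{j,s}.\tag{16}$$
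Only $z_s,\dots,z_{s+D-1}$ occur in slot $s$. The Gram matrix of $(g_{j,s})_j$ is therefore exactly $\Sigma_s$, and every realization is admissible.

Fix the protocol's internal randomness. If $j\notin\mathcal U_{s,t}$, then $s+\Delta_j^{(s)}<t$, so $g_{j,s}$ is $\mathcal F_{t-1}$-measurable. Hence $w_t$ is $\mathcal F_{t-1}$-measurable.

Also $\mathbb E[g_t\mid\mathcal F_{t-1}]=0$, because $g_t$ is a fixed linear combination of the $z_k$ with $k\ge t$ and a vector multiplied by $\epsilon_t'$. Thus $\mathbb E\langle g_t,w_t\rangle=0$. The component of $\sum_tg_t$ in $E$ is $y_{T+1}$, so
$$\mathbb ER_T=B\,\mathbb E\Big\|\sum_tg_t\Big\|\ge BV.$$
Now average over the protocol's randomness. One of the finitely many streams has expected regret at least $BV$.

*Constant delays.* Shift an optimizer of (10) to start at each coordinate $s$, and delete the coordinates beyond $T$. This preserves domination and gives $C(t)=\Lambda$ for $D\le t\le T$. Hence $V\ge\Lambda\sqrt{T-D+1}$.

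Conversely, repeat the upper bound with Proposition 2(b) and $M=\Lambda\sqrt T/B$. This gives $R_T^*\le B\Lambda\sqrt T$ in every dimension. Then (11) gives $V\le\Lambda\sqrt T$. ∎

### Proof of Theorem 2

*Upper bound.* Take $M_t=\mu t$ and $m_{s,t}=\mu s\,m_{t-s}$, with $m_k$ from Proposition 2(b). These weights are feasible, and $J_s\le(\Lambda^2+\varepsilon)/(\mu s)$. By (8),
$$\sum_t\Big[\langle g_t,w_t-u\rangle+\frac\mu2\|w_t\|^2-\frac\mu2\|u\|^2\Big]\le\frac J2\le\frac{\Lambda^2+\varepsilon}{2\mu}(1+\ln T).$$

*Lower bound.* Let $(x_j)$ attain (10), with dominating matrix $\Sigma$. For large $T$, put $n=\lceil D\ln T\rceil$ and $\vartheta^2=1-D/n$. Construct $z_1,\dots,z_{T+D}$ as above, now with
$$y_t=\Lambda\sum_{n<k<t}z_k/k.$$
Then $\|y_t\|^2=\Lambda^2\sum_{n<k<t}k^{-2}\le DG^2/n$.

For $s\le t<s+D$, the vector $y_s$ lies in the span of $y_t,z_s,\dots,z_{t-1}$. Hence $z_t\perp y_s$. Use linear losses with
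$$g_{j,s}=\vartheta\Big(\sum_kx_j(k)z_{s+k}+\frac{b_j}G\,y_s\Big)+\epsilon_s'\xi_{j,s}.$$
The Gram matrix of the first terms is deterministic and is $\preceq\vartheta^2\Sigma+(1-\vartheta^2)\Sigma^\circ\in\mathcal K$. Choose $\xi_{j,s}\in E'$ to make up the difference.

As before, $w_s$ is $\mathcal F_{s-1}$-measurable. Now $\mathbb E[g_s\mid\mathcal F_{s-1}]=\vartheta y_s$. Completing the square, the protocol's expected total loss is at least
$$-\frac{\vartheta^2}{2\mu}\sum_{s\le T}\|y_s\|^2=-\frac{\vartheta^2\Lambda^2}{2\mu}\sum_{n<t\le T}\frac{T-t}{t^2}.$$

The best fixed model has total loss $-\|\sum_sg_s\|^2/(2\mu T)$. For $n<t\le T$, the coefficient of $z_t$ in $\sum_sg_s$ is
$$\vartheta\Lambda\big(1+(T-t)/t\big)=\vartheta\Lambda T/t.$$
The $z_t$ are orthonormal in $L^2$ and orthogonal to $E'$. So the expected loss of the best fixed model is at most $-\frac{\vartheta^2\Lambda^2}{2\mu}\sum_{n<t\le T}T/t^2$. Subtracting gives
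$$\mathbb ER_T\ge\frac{\vartheta^2\Lambda^2}{2\mu}\sum_{n<t\le T}\frac1t\ge\frac{\Lambda^2}{2\mu}\Big(1-\frac1{\ln T}\Big)\ln\frac{T+1}{n+1}.\qquad∎$$

### Proof of Theorem 3

All gradients from slots $s\le t-D$ have reached every device by slot $t$. So every device can compute $\bar w_t$.

Each device uses its own weights from Proposition 2(a), multiplied by $M'=\bar V/B\ge G\sqrt T/B$. Lemma 2 in Appendix D gives
$$R_T\le B\bar V+\frac{B\varepsilon}{2\bar V}+2\beta B^2D^2.$$
Take $\varepsilon$ small enough. ∎

## Appendix B: Proofs of the Propositions

### Proof of Proposition 1

Define
$$\phi_t(x)=L_{t-1}\|x-w_{t-1}\|^2+(M_t-M_{t-1})\|x\|^2+\sum_{s<t}(m_{s,t-1}-m_{s,t})\|x-v_{s,t}\|^2.$$
The coefficients are nonnegative and sum to $M_t-\sum_{s<t}m_{s,t}=Q_t$. Hence (5) minimizes $\phi_t$ over $\mathcal W$, and
$$(L_t+m_{t,t})\|w_t-u\|^2\le\phi_t(u)-\phi_t(w_t).$$
Sum over $t$. The terms $L_t\|w_t-u\|^2$ telescope, with $L_0=M_0$ and $w_0=0$. We obtain
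$$\sum_tm_{t,t}\|w_t-u\|^2-\sum_{s<t\le T}(m_{s,t-1}-m_{s,t})\|v_{s,t}-u\|^2\le M_T\|u\|^2-\sum_t\phi_t(w_t).$$
Now sum (7) over $s$, and drop its nonpositive terms with $t=T+1$. Keeping only the first two terms of each $\phi_t(w_t)$ gives (8). ∎

### Proof of Proposition 2

For an open pair and $\Sigma\in\mathcal K$, define the least-squares error
$$\sigma_{s,t}(\Sigma)=\min\{(\rho-a)^\top\Sigma(\rho-a):\ a\in\mathbb R^I\text{ vanishes on }\mathcal U_{s,t}\}.$$
Set $\sigma_{s,t}=0$ for the other pairs. This function is nonincreasing in $t$. It is concave and upper semicontinuous in $\Sigma$.

Let $\mathcal P$ be the set of nonnegative arrays $p$, indexed by open pairs, with the following property. For each $s$ there is $\Sigma_s\in\mathcal K$ such that
$$\sum_{k\ge t}p_{s,k}\le\sigma_{s,t}(\Sigma_s)\quad\text{for all open }(s,t).\tag{17}$$
The set $\mathcal P$ is compact and convex.

*Step 1: every $p\in\mathcal P$ is realized in (9).* Fix $s$. Choose $r_j\in\mathbb R^{I+T+2}$ with Gram matrix $\Sigma_s$, and put $r=\sum_j\rho_jr_j$. Let $H_t$ be the orthogonal complement of $\{r_j:j\notin\mathcal U_{s,t}\}$. These spaces decrease with $t$. The projection of $r$ onto $H_t$ has squared norm $\sigma_{s,t}(\Sigma_s)$.

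Going backward over the open pairs $(s,t)$, we choose orthonormal vectors $f_t\in H_t$ with $\langle r,f_t\rangle=\sqrt{p_{s,t}}$. Suppose the $f_k$ with $k>t$ have been chosen. Their orthogonal complement within $H_t$ has dimension at least two. By (17), the projection of $r$ onto this complement has squared norm
$$\sigma_{s,t}(\Sigma_s)-\sum_{k>t}p_{s,k}\ge p_{s,t}.$$
So the complement contains a unit vector with the required inner product.

Set $x_{j,s}(t)=\langle r_j,f_t\rangle$ for open $(s,t)$, and zero otherwise. The support condition holds because $f_t\in H_t$. Bessel's inequality shows that the Gram matrix of $(x_{j,s})_j$ is $\preceq\Sigma_s$. Finally, $\sum_j\rho_jx_{j,s}(t)=\sqrt{p_{s,t}}$. Therefore
$$\sum_t\Big(\sum_s\sqrt{p_{s,t}}\Big)^2\le V^2.\tag{18}$$

*Step 2: the weights.* Let $\Theta$ be the convex set of positive arrays $\theta$ on the open pairs with $\sum_s1/\theta_{s,t}\le1$ for every $t$. By Cauchy–Schwarz and its equality case, $\inf_{\theta\in\Theta}\langle\theta,p\rangle$ equals the left side of (18). By Fact 1, some $\theta\in\Theta$ satisfies
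$$\langle\theta,p\rangle\le V^2+\varepsilon/2\quad\text{for all }p\in\mathcal P.$$

Put $m_{s,t}=1/\max_{s\le k\le t}\theta_{s,k}$. These weights are feasible for $M_t\equiv1$. For any choice of $\Sigma_s\in\mathcal K$, summation by parts gives
$$\sum_{s,t}\lambda_{s,t}\sigma_{s,t}(\Sigma_s)=\sum_{s,t}\big(\sigma_{s,t}(\Sigma_s)-\sigma_{s,t+1}(\Sigma_s)\big)\max_{s\le k\le t}\theta_{s,k}.$$
The right side equals $\langle\theta,p\rangle$, where $p$ places each difference on an index $k\le t$ that attains the maximum. Moving mass to earlier indices does not increase tail sums, so $p$ satisfies (17). Hence
$$\sum_s\max_{\Sigma\in\mathcal K}\sum_t\lambda_{s,t}\sigma_{s,t}(\Sigma)\le V^2+\varepsilon/2.\tag{19}$$

*Step 3: the reports.* For fixed $s$, consider
$$\sum_t\lambda_{s,t}(\rho-a_{s,t})^\top\Sigma(\rho-a_{s,t}).$$
This function is linear in $\Sigma$ and convex in $(a_{s,t})_t$. It equals $J_s$ when $\Sigma$ is the Gram matrix of $(g_{j,s})_j$. Its minimum over the allowed coefficients is $\sum_t\lambda_{s,t}\sigma_{s,t}(\Sigma)$.

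By Fact 1, some choice of coefficients makes its maximum over $\mathcal K$ exceed the $s$th term of (19) by at most $\varepsilon/(2T)$. This proves (a).

*Part (b).* Apply the three steps to the single slot $s=1$, with $\Theta$ defined by the single constraint $\sum_{t=1}^D1/\theta_{1,t}\le1$. The infimum in Step 2 becomes $(\sum_t\sqrt{p_{1,t}})^2$. This is at most $\Lambda^2$ by the construction in Step 1. Shift the resulting weights and coefficients to every slot. Truncation at $T$ only removes nonnegative terms from $J_s$. ∎

### Proof of Proposition 3

Put $H=\tau\sum_k\eta_k$. In both streams below, all devices of a subnet have the same loss, so local aggregations have no effect.

*First stream.* The upload splits each interval into two parts. The longer part has $n\ge\max\{2,\tau/2\}$ slots. Use zero losses in the other part.

Identify $\mathbb R^2$ with $\mathbb C$, and let $\omega=e^{2\pi\sqrt{-1}/n}$. For $l=0,\dots,n-1$, let $e_l$ have norm $\delta$ and the direction of $\omega^l/(1-\omega)$. In the $l$th slot of the longer part, give subnet $c$ the gradient $\bar g_l=G\omega^l/2$. Give all other devices the gradient $\bar g_l+e_l/(1-\varrho_c)$. The global gradient is $\bar g_l+e_l$, and (2) holds.

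Every device's gradients sum to zero over the part. So all models equal $0$ at each upload and each synchronization, and every fixed model has total loss zero. Within the part, device $i$ deploys
$$w_l=\frac{\eta_kG}2\cdot\frac{\omega^l-1}{1-\omega}.$$
We have $\sum_l\langle\bar g_l,w_l\rangle=\frac{\eta_k}2\sum_l\|\bar g_l\|^2\ge0$. Since $\sum_le_l=0$, we also have
$$\sum_l\langle e_l,w_l\rangle=\frac{n\eta_kG\delta}{2|1-\omega|}\ge\frac{\eta_kG\delta\tau^2}{16\pi}.$$
Thus $R_T\ge G\delta\tau H/(16\pi)$.

*Second stream.* Give all devices one constant gradient $g$ of norm $\min\{G,B/(2H)\}$. Synchronization takes convex combinations, so $\|w_t\|\le\|g\|H\le B/2$. Hence
$$R_T\ge BT\|g\|/2=\min\{BGT/2,\ B^2T/(4H)\}.$$

The larger of the two regrets is at least $\min\{BGT/2,\ B\sqrt{G\delta\tau T/(64\pi)}\}$. This proves the claim, since $\delta\tau\le GT$ and $64\pi<15^2$. ∎

## Appendix C: Proofs of the Corollaries

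### Proof of Corollary 1

(a) Split the coordinates in (10) into the blocks
$$K_0=\{0\},\qquad K_1=\{1,\dots,\Delta^{\mathsf E}\},\qquad K_2=\{\Delta^{\mathsf E}+1,\dots,\Delta\}.$$
For a feasible family, let $x$ and $\bar x$ be its global and subnet-$c$ averages. Let $y_\ell$ be the norm of $x$ on $K_\ell$.

The vector $\bar x$ vanishes on $K_2$. Its norm on $K_1$ is at most $\delta_c$, because $x_i$ vanishes there. So $\|x\|\le G$ and $\|x-\bar x\|\le\delta$ imply the constraints in (13). Cauchy–Schwarz on each block bounds $\langle\mathbf 1,x\rangle$ by the objective.

Conversely, take a feasible $y$. Let $x$ be constant and nonnegative on each nonempty block $K_\ell$, with norm $y_\ell$ there. Put
$$x_i=x|_{K_0},\qquad \bar x=x|_{K_0}+\min\{1,\delta_c/y_1\}\,x|_{K_1},$$
where the last term is zero if $y_1=0$. Assign the remaining vectors as follows:
$$x_j=\bar x+\frac{\rho_i}{\varrho_c-\rho_i}(\bar x-x_i)\quad(j\in\mathcal S_c\setminus\{i\}),\qquad x_j=x+\frac{\varrho_c}{1-\varrho_c}(x-\bar x)\quad(j\notin\mathcal S_c).$$
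The averages are $\bar x$ and $x$, and the supports are as required. Both fractions are at most one, so (2) holds. This proves (13).

The stated upper bound follows from $y_1\le\delta_c+(y_1-\delta_c)_+$ and Cauchy–Schwarz. If $\delta,\delta_c\le G$, each of its three terms is attained separately in (13).

Finally, merge $\mathcal S_c\setminus\{i\}$ into one device and $\mathcal I\setminus\mathcal S_c$ into another. The merged gradients satisfy (2), and the merged network has the same $\Lambda$. Its reports use only the three stated vectors.

(b) The function $\sqrt{G^2-y^2}+y\sqrt\Delta$ increases up to $y=G\sqrt{\Delta/(\Delta+1)}$ and then decreases. This gives $\Lambda$.

Take $m_{s,s}=1/\eta$. For $s<t\le s+\Delta$, take $m_{s,t}=(1-\alpha)/\eta$ and $h_{s,t}=\bar g_{c,s}$. Use the constant capacity
$$M=\frac{1+(1-\alpha)\Delta}\eta=\frac\Lambda{\gamma\eta}.$$
Since $\alpha=0$ whenever $\hat\delta<\delta$,
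$$J_s\le\eta\Big(G^2+\frac\alpha{1-\alpha}\hat\delta^2\Big)=\eta\gamma\Lambda.$$
Now (8) gives $R_T\le B\Lambda\sqrt T$. For $t>\Delta$ we have $L_t=0$, so (4) and (5) reduce to (15). ∎

### Proof of Corollary 2

(a) The vectors $x_j$ can be optimized separately. Each has $\max\langle\mathbf 1,x_j\rangle=G\sqrt{1+\Delta_j}$.

(b) Let $y_k=\sum_j\rho_jx_j(k)$. Only devices of total weight $q_k$ may use coordinate $k$. So Cauchy–Schwarz gives
$$\sum_j\rho_j(x_j(k)-y_k)^2\ge y_k^2(1/q_k-1).$$
Equality holds when all those devices take the value $y_k/q_k$. Sum over $k$. ∎

### Proof of Corollary 3

*Upper bound.* In the first $\Delta$ slots, deploy $0$ and evaluate the gradients at $0$. This costs at most $BG\Delta$. Then run the scheme of Lemma 2.

Its evaluation point moves by at most $G/M\le B/\sqrt T$ per slot. Hence $e_s=g_s-\bar g_{c,s}$ changes by at most $\nu+2\beta B/\sqrt T$ per slot. Both $\bar g_{c,s}$ and $\bar g_{c,s}+e_{s-\Delta}$ are available in slot $s+1$. Use as the report whichever has the smaller error bound, namely
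$$\delta'=\min\{\delta,\ \Delta(\nu+2\beta B/\sqrt T)\}.$$
Take $m_{s,s}=G\sqrt T/B$, and take $m_{s,t}=\delta'\sqrt{T/\Delta}/B$ for $s<t\le s+\Delta$. These weights are feasible for $M'=(G+\delta'\sqrt\Delta)\sqrt T/B$, and $J\le M'B^2$. Lemma 2 gives the claimed upper bound, plus terms that do not grow with $T$.

*Lower bound.* Streams in which all devices have the same loss give $BG\sqrt T$, by the construction (16) with $g_{j,s}=Gz_s$.

For the other term, put $\delta''=\min\{\delta,\nu\Delta/\pi\}$ and
$$x_k=\delta''\sqrt{\frac2{\Delta+1}}\,\sin\frac{\pi k}{\Delta+1},\qquad 0\le k\le\Delta+1.$$
Then $\sum_kx_k^2=\delta''^2$, and $\sum_kx_k\ge\delta''^2/\max_kx_k\ge\delta''\sqrt{\Delta/2}$. Also
$$\sum_k(x_{k+1}-x_k)^2=4\delta''^2\sin^2\frac\pi{2(\Delta+1)}\le\nu^2.$$

Put $g_s=\sum_{k=1}^\Delta x_kz_{s+k}$. Here $z_1,\dots,z_{T+\Delta}$ are constructed as in Theorem 1, with $C(t)$ the coefficient of $z_t$ in $\sum_sg_s$. Give subnet $c$ zero losses, and give all other devices the gradient $g_s/(1-\varrho_c)$.

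Any $\Delta+1$ consecutive $z_t$ are orthonormal, so both (2) and the drift condition hold. The argument of Theorem 1 gives regret at least $B\sqrt{T-\Delta}\,\sum_kx_k$. Take the larger of the two lower bounds. ∎

## Appendix D: Lemmas and Auxiliary Results

### Proof of Lemma 1

Drop the index $s$ from $m$, $v$ and $h$. Let $n$ be the last $t$ for which $(s,t)$ is open. Put
$$e_t=g_s-h_t,\qquad \Psi_t=m_t\|v_t-u\|^2-2\langle e_t,v_t-u\rangle.$$
For $s\le t\le n$, (4) gives
$$m_t(v_{t+1}-u)-e_{t+1}=m_t(v_t-u)-e_t.$$
Take squared norms and divide by $m_t$:
$$\Psi_{t+1}+(m_t-m_{t+1})\|v_{t+1}-u\|^2=\Psi_t+\frac{\|e_t\|^2-\|e_{t+1}\|^2}{m_t}.$$
Sum from $t=s$ to $n$. Since $e_{n+1}=0$ and $m_{n+1}=0$, we have $\Psi_{n+1}=0$, and the fractions sum by parts to $J_s$. Finally, $\Psi_s=m_s\|w_s-u\|^2-2\langle g_s,w_s-u\rangle$. This gives (7). ∎

**Lemma 2 (Gradients at the Stale Global Model).** Let $\mathcal W=\mathbb R^d$, and let each $F^{(t)}$ be $\beta$-smooth. Take weights that are feasible for a constant capacity $M'\ge G\sqrt T/B$. Run DRC with the constant capacity $M=M'+2\beta D^2$ and the gradients
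$$g_{j,t}=\nabla F_j^{(t)}(\bar w_t),\qquad \bar w_t=-\frac1M\sum_{s\le t-D}g_s.$$
Project the reports onto the ball of radius $G$. Then
$$R_T\le\tfrac12M'B^2+\tfrac12J+2\beta B^2D^2.$$
Here $J$ may be computed from the reports before projection.

*Proof.* Since $\|g_s\|\le G$, projection does not increase $J$. Convexity and smoothness at $\bar w_t$ give
$$F^{(t)}(w_t)-F^{(t)}(u)\le\langle g_t,w_t-u\rangle+\frac\beta2\|w_t-\bar w_t\|^2.\tag{20}$$

Induction on (4) and (5) gives
$$Q_tw_t+\sum_{s<t}m_{s,t}v_{s,t}=-\sum_{s<t}h_{s,t}.$$
We have $Q_t=M-\sum_{s<t}m_{s,t}$. For $s\le t-D$, we also have $m_{s,t}=0$ and $h_{s,t}=g_s$. Hence
$$M(w_t-\bar w_t)=\sum_{t-D<s<t}\Big(m_{s,t}(w_t-w_s)+\big[m_{s,t}(w_s-v_{s,t})-h_{s,t}\big]\Big).$$

If $m_{s,t}=0$, the bracket equals $-g_s$. Otherwise, summation by parts in (4) shows that it equals $-m_{s,t}\sum_{k=s+1}^t\lambda_{s,k}h_{s,k}$. Since $m_{s,t}\sum_{k\le t}\lambda_{s,k}=1$, its norm is at most $G$ in both cases. Using $\sum_sm_{s,t}\le M$, we get
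$$\|w_t-\bar w_t\|\le\frac{DG}M+\sum_{k\ge1,\ t-D<k\le t}\|w_k-w_{k-1}\|.$$
Square this, sum over $t$, and use $M\ge G\sqrt T/B$:
$$\frac\beta2\sum_t\|w_t-\bar w_t\|^2\le\beta B^2D^2+\beta D^2\sum_t\|w_t-w_{t-1}\|^2.$$
Since $L_t\ge2\beta D^2$, the last sum is canceled by the negative movement term in (8). Combining (8) and (20) proves the lemma. ∎
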